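# Ordered Banach spaces with conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlqvist and Kozen interpret conditioning in a probabilistic program as the adjoint of an operator between ordered Banach spaces of measures. We determine all ordered Banach spaces on which conditioning can be defined. Suppose that Bayesian inversion is functorial and involutive, agrees with Bayes' rule on finite sets, and never makes an observed outcome less likely. Then the space is the predual of a JBW-algebra, and the inversion is unique. If a tensor square of the space also has such an inversion, the space is the predual of a von Neumann algebra. Both converses hold. We assume nothing about dimension, pure states, traces or spectral decompositions.

## I. Introduction

In the semantics of Dahlqvist and Kozen [1], types denote regular ordered Banach spaces and programs denote positive operators. To interpret `observe`, one restricts an operator to the vectors dominated by the prior, takes its adjoint, and identifies the dual spaces with spaces of measures. This gives the Bayesian inverse without choosing a disintegration. The construction is carried out only at *measure types*, although a footnote of [1] points out that types carrying a prior make sense in every regular ordered Banach space. This raises a basic question: on which of these spaces is conditioning possible?

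We do not assume that conditioning is given by an adjoint, or even that it is linear. We ask only that it obey four familiar laws (§III), and we call a space *Bayesian* if it has such an operation. Our results are the following.

- The Bayesian spaces are exactly the preduals of JBW-algebras, the Jordan analogues of von Neumann algebras. Their inversion is unique, and is given by an adjoint as in [1] (Theorem 3).
- A Bayesian space has a Bayesian tensor square exactly when it is the predual of a von Neumann algebra (Theorem 10).
- For the tensor product used in [1], the AL spaces form the largest class of Bayesian spaces closed under tensoring (Theorem 11).

The laws of conditioning, together with the ability to pair two values, therefore lead to classical and quantum probability and to nothing else. This includes continuous distributions and algebras of type II and III.

The main difficulty is that we are given no lattice, no projections and no spectral theorem. We obtain from inversion a Hahn–Jordan decomposition, then operators that branch on a sharp test, and from these the Jordan product.

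*Related works:* Bayesian inversion is treated as an involutive functor in [2]. Its quantum version is due to Accardi–Cecchini and Petz [3], [4]. It is studied axiomatically in [5]–[7], where the operator algebras are given in advance.

The closest results are two recent preprints [8], [9]. They show that in *finite dimension* an inversion rule forces a Jordan structure, and [8] goes on to derive quantum theory. They do not use our fourth law, and they allow restricted sets of measurements. Their arguments work with interior points of the cone of states, which do not exist even in $L_1[0,1]$. We return to this in §VI. The way we obtain automorphisms of the cone goes back to [10].

The inner products that arise below are the self-polar forms of Connes and Woronowicz [11], [12]. Haagerup and Hanche-Olsen constructed them on JBW-algebras [13], and Theorem 3 contains a converse to their result. Earlier characterizations in arbitrary dimension assume facial homogeneity [11], [14], a spectral theory [15], [16], an order-reversing bijection of the cone [17], or filters and sequential products [18]. We take from Connes, and from Iochum and Shultz, the idea of building the product out of differences of positive projections. In finite dimension, or in the presence of a qubit, tensor products are known to select complex algebras [8], [19], [20].

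All proofs are collected in the Appendix.

## II. Background

### A. Ordered Banach spaces

*1) Regular spaces and base-norm spaces.* All spaces are real. A Banach space $V$ ordered by a closed cone $V^+$ is *regular* if
$$\|\sigma\|=\inf\{\|\varphi\|:-\varphi\le\sigma\le\varphi\}\quad\text{for all }\sigma\in V.$$
A *state* is a positive vector of norm one. A *Markov operator* is a linear map that sends states to states.

If the norm is additive on $V^+$, then $V$ is a *base-norm space*. The AL spaces are the base-norm spaces that are Banach lattices. For a base-norm space we write $A=V^*$ and denote the pairing by $\varphi(a)$. There is $u\in A$ with $\varphi(u)=\|\varphi\|$ on $V^+$, and the unit ball of $A$ is $[-u,u]$. Elements of $[0,u]$ are *effects*, and we put $a'=u-a$. An *order unit* is an element dominating a positive multiple of $u$. An operator $T$ on $A$ is *normal* if it is weak\* continuous, and $T_*$ is then its preadjoint.

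A vector $\mu\in V^+$ is *faithful* if it vanishes on no nonzero effect. Vectors $\varphi,\chi\in V^+$ are *orthogonal* if there is an effect $p$ with $\varphi(p')=\chi(p)=0$. We then say that $p$ *separates* $\varphi$ from $\chi$.

*2) Bayesian types.* Let $V$ be regular and $\mu\in V^+$. Write $\varphi\ll\mu$ if every positive functional vanishing at $\mu$ vanishes at $\varphi$. Put
$$V_\mu^+=\{\varphi\in V^+:\varphi\ll\mu\},\qquad V_\mu=V_\mu^+-V_\mu^+,\qquad I_\mu=\bigcup_n[-n\mu,n\mu].$$
We give $V_\mu$ the norm $\|\sigma\|_\mu=\inf\{\|\varphi\|:\varphi\in V_\mu^+,\ -\varphi\le\sigma\le\varphi\}$. It dominates the norm of $V$ and agrees with it on $V_\mu^+$. It is complete because $V_\mu^+$ is closed. We write $A_\mu=V_\mu^*$.

For a space of measures, $V_\mu$ is the band $L_1(\mu)$ that interprets a Bayesian type in [1], and $A_\mu=L_\infty(\mu)$.

### B. Jordan algebras

A Jordan product is a commutative bilinear product $\circ$ whose multiplication operators satisfy $[L_a,L_{a^2}]=0$. A unital *JB-algebra* is a complete order unit space with a Jordan product, with identity $u$, such that $-u\le a\le u$ implies $0\le a^2\le u$. It is a *JBW-algebra* if it is a dual space.

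The basic example is the self-adjoint part of a von Neumann algebra, with $a\circ b=(ab+ba)/2$. We call such JBW-algebras *complex*. Preduals of von Neumann algebras always mean their self-adjoint parts. The preduals of associative JBW-algebras are the AL spaces.

Put $U_a=2L_a^2-L_{a^2}$. A *symmetry* is an element $s$ with $s^2=u$. We use the following standard facts [16], [21].

**(J1)** Unital order isomorphisms of JB-algebras preserve the product. The bidual of a JB-algebra, unital or not, is a JBW-algebra. Weak\* closed ideals of a JBW-algebra are direct summands.

**(J2)** For a projection $p$, the *corner* $U_pA$ is a JBW-algebra. For the symmetry $s=p-p'$, the map $U_s$ is an automorphism. An element commutes with $s$ iff it is fixed by $U_s$, iff it lies in $U_pA+U_{p'}A$. If symmetries $s,t$ commute, then $s\circ t$ is a symmetry and $U_{s\circ t}=U_sU_t$. Also $s\circ t=0$ iff $U_st=-t$, and in that case $U_s$ and $U_t$ commute.

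**(J3)** A positive unital map $E$ of JB-algebras satisfies $E(a^2)\ge(Ea)^2$. If equality holds, then $E(a\circ x)=Ea\circ Ex$ for all $x$ [22].

**(J4)** Call a JBW-algebra *even* if it has symmetries $s,t$ with $s\circ t=0$. By the type decomposition and the halving lemma, every JBW-algebra is a direct sum of an associative algebra, an even algebra, and algebras $C(X,H_n(\mathbb F))$ with $n\ge3$ odd. Here $H_n(\mathbb F)$ denotes hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$ or, for $n=3$, $\mathbb O$. An even algebra has no exceptional summand, so it is isomorphic to a weakly closed Jordan algebra of self-adjoint operators [21, Ch. 5–7].

**Theorem 1** ([13]). *Let $\mu$ be a faithful normal state of a JBW-algebra $A$. There is an inner product on $A$ such that $a\mapsto\langle a,\cdot\rangle$ maps $[0,u]$ onto $[0,\mu]$.*

The form in [13] is $\int\mu(\rho_t(a)\circ b)\cosh(\pi t)^{-1}dt$, where $\rho_t=\cos tD$ is a cosine family on the Hilbert space of $\mu(a\circ b)$. It is nondegenerate because $\cosh(D/2)^{-1}$ is injective.

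## III. Bayesian inversion

### A. The axioms

Let $\mathcal C$ be a class of regular ordered Banach spaces containing the spaces $\mathbb R^n$ of measures on finite sets. Form the category whose objects are pairs $(V,\mu)$, with $V\in\mathcal C$ and $\mu$ a state. A morphism $(V,\mu)\to(W,\nu)$ is a Markov operator $T:V_\mu\to W_\nu$ with $T\mu=\nu$.

A *Bayesian inversion* on $\mathcal C$ assigns to each such $T$ a morphism $T^\dagger:(W,\nu)\to(V,\mu)$. This is the type of `observe` in [1]. We require four laws.

- **(B1)** $(ST)^\dagger=T^\dagger S^\dagger$.
- **(B2)** $T^{\dagger\dagger}=T$.
- **(B3)** Between finite sets, $\nu_j\,(T^\dagger\delta_j)_i=\mu_i\,(T\delta_i)_j$ for $i,j$ in the supports.
- **(B4)** For $T:(V,\mu)\to(\mathbb R^2,\pi)$ with $\pi_1>0$, we have $(TT^\dagger\delta_1)_1\ge\pi_1$.

Law (B3) is Bayes' rule. Law (B4) says that if a Boolean test was observed to succeed, then it is at least as likely to succeed under the posterior as under the prior. A space $V$ is *Bayesian* if the class consisting of $V$ and the $\mathbb R^n$ has a Bayesian inversion.

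### B. Inversion is an adjoint

Let $V$ be a base-norm space and $0\ne\mu\in V^+$. A *Radon–Nikodym map* at $\mu$ is a linear bijection $J_\mu:A_\mu\to I_\mu$ with $J_\mu[0,u]=[0,\mu]$ for which the form
$$\langle a,b\rangle_\mu=(J_\mu a)(b)$$
is symmetric. It is *definite* if this form is an inner product. We call $V$ *self-polar* if it has a definite Radon–Nikodym map at every nonzero $\mu\in V^+$.

**Proposition 2.**

1. *If an inversion satisfies (B1)–(B3), then every space in $\mathcal C$ is a base-norm space, and there are Radon–Nikodym maps such that*
$$T^\dagger J_\nu=J_\mu T^*.\tag{1}$$
*These maps determine $\dagger$. If (B4) holds, they are definite.*
2. *There is at most one definite Radon–Nikodym map at $\mu$.*
3. *On a class of self-polar spaces, (1) defines a Bayesian inversion.*

For measures, $J_\mu a=a\mu$ and (1) is the semantics of `observe` in [1]. For density operators, $J_\mu a=\mu^{1/2}a\mu^{1/2}$ and (1) is the Petz map.

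### C. The spaces with an inversion

**Theorem 3.** *For a regular ordered Banach space $V$ the following are equivalent:*

1. *$V$ is Bayesian;*
2. *$V$ is a self-polar base-norm space;*
3. *$V$ is isometrically order isomorphic to the predual of a JBW-algebra.*

*Every class of such spaces containing the $\mathbb R^n$ has exactly one Bayesian inversion.*

The passage from 1 to 3 inverts only morphisms to and from finite sets. The next section explains the step from 2 to 3.

## IV. From conditioning to the Jordan product

### A. Measure theory without a lattice

In this subsection $V$ is self-polar. First, a test that is defined only almost everywhere can be defined everywhere.

**Proposition 4.** *Each inclusion $V_\psi\subseteq V$ is isometric, and every effect on $V_\psi$ extends to an effect on $V$.*

It follows that $\ll$ has the same meaning in $V_\mu$ as in $V$. Hence $V_\mu$ is self-polar, and $\mu$ is faithful in it. Next comes the Hahn–Jordan decomposition.

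**Proposition 5.** *Every $\sigma\in V$ is uniquely a difference $\sigma^+-\sigma^-$ of orthogonal positive vectors. If $p$ separates $\varphi$ from $\chi$ and $\psi=\varphi+\chi\neq0$, then $J_\psi p=\varphi$ and $\langle p,p'\rangle_\psi=0$.*

Write $|\sigma|=\sigma^++\sigma^-$. This vector need not be faithful, but a small perturbation makes it so.

**Proposition 6.** *If $\mu$ is faithful and $\sigma\in V$, then $|\sigma+t\mu|$ is faithful for all but countably many $t\in\mathbb R$.*

### B. Gradings

An *order derivation* is a bounded operator $X$ such that $e^{tX}$ is positive for all real $t$. A *grading* of $A$ is an order derivation $\delta=P-P'$, where $P,P'$ are normal positive idempotents with
$$PP'=P'P=0,\qquad Pu+P'u=u.$$
We write $p=Pu$ and $Q=1-P-P'$.

For measures, $P_*$ and $P'_*$ restrict to a set and to its complement, as in the semantics of conditionals in [1], and $Q=0$. For operators, $Pa=pap$ and $Q$ extracts the off-diagonal blocks.

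**Theorem 7.** *Let $V$ be self-polar. If $p$ separates $\varphi$ from $\chi$ and $\varphi+\chi$ is faithful, then there is a grading with $Pu=p$.*

This is the central step. Differentiating the Radon–Nikodym map in the prior gives a self-adjoint operator $\delta$ on a Hilbert space. We then produce the same tangent vector at the two base points $p+p'$ and $2p+p'$. The two results are compatible only if the spectrum of $\delta$ lies in $\{-1,0,1\}$.

The next result shows that Theorem 7 applies to every $\varphi$.

**Proposition 8.** *Let $V$ be self-polar with a faithful state. For every $\omega\in V^+$ there is $\chi\in V^+$ orthogonal to $\omega$ such that $\omega+\chi$ is faithful.*

### C. The product

The gradings will be the operators of multiplication by symmetries. The following criterion recovers the whole product from them without a spectral theorem.

**Theorem 9.** *Let $V$ be a base-norm space, $A=V^*$ and $S=\{\delta u:\delta\text{ a grading}\}$. Suppose that*

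- *(a) $\|\sigma\|=\sup_{h\in S}\sigma(h)$ for all $\sigma\in V$;*
- *(b) for every $b\in A$ with $b\not\le0$ there are $\varepsilon>0$ and a grading with $p\neq0$ and $Pb\ge\varepsilon p$.*

*Then $A$, with its given order and unit, is a JBW-algebra.*

Proposition 6 gives (a) and Proposition 8 gives (b) on each $V_\mu$. Gluing the resulting algebras proves Theorem 3.

## V. Tensor products

### A. Composites

A *composite* of base-norm spaces $V,W$ is a base-norm space $Z$ with positive bilinear maps $\otimes:V\times W\to Z$ and $\otimes:V^*\times W^*\to Z^*$ such that
$$(\varphi\otimes\psi)(a\otimes b)=\varphi(a)\psi(b),\qquad u\otimes u=u,$$
and the vectors $\varphi\otimes\psi$ span a dense subspace. The density condition is the form of local tomography that holds in every completion of the algebraic tensor product.

**Theorem 10.** *Let Bayesian spaces $V,W$ have a Bayesian composite, and suppose that $W$ is not an AL space. Then $V$ is the predual of a von Neumann algebra. Consequently, a Bayesian space has a Bayesian composite with itself if and only if it is the predual of a von Neumann algebra.*

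### B. The monoidal closed structure

In [1], pairs are interpreted by the positive projective tensor product $V\otimes_{|\pi|}W$. For base-norm spaces this is the composite whose states form the closed convex hull of the product states. Functions are interpreted by the space $[V,W]$ of regular operators.

**Theorem 11.** *Let $V,W$ be nonzero Bayesian spaces.*

1. *If $V\otimes_{|\pi|}W$ is Bayesian, then $V$ or $W$ is an AL space. Hence the AL spaces form the largest class of Bayesian spaces closed under $\otimes_{|\pi|}$.*
2. *$[V,W]$ is Bayesian if and only if $\dim V=1$.*

The restriction of `observe` to measure types in [1] is thus forced by the monoidal closed structure chosen there. To condition on a pair of non-classical values, one must admit entangled states.

## VI. Comparison with the finite-dimensional theorem

In finite dimension the Jordan structure does not depend on (B4) [8], [9]. The proof in [9] shows that a canonical map from the cone to its dual reverses the order. Combined with [17], this idea works whenever there is an invariant prior.

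**Proposition 12.** *Let $V$ have an inversion satisfying (B1)–(B3). Suppose that some faithful state is fixed by every norm-preserving order automorphism of $V$. Then $V$ is the predual of a JBW-algebra.*

By the Ryll-Nardzewski theorem, the hypothesis holds when $V$ is reflexive and $V^+$ has an interior point. It fails for the trace-class operators on an infinite-dimensional Hilbert space. We do not know whether (B4) can be omitted from the implication $1\Rightarrow3$ of Theorem 3 in general.

## Appendix

### A. Four preliminary facts

Throughout, a *positive* operator is one that preserves the cone.

**(A1)** Let $J$ be a Radon–Nikodym map at $\mu$. By symmetry it is weak\*-to-weak continuous. If $a$ vanishes on $I_\mu$ then $Ja=0$, so $I_\mu$ is dense in $V_\mu$. A bounded operator $T$ on $A_\mu$ that is symmetric for the form satisfies $T^*J=JT$, and is therefore normal.

**(A2)** Let $J$ be definite, and put $\|a\|_2=\langle a,a\rangle^{1/2}$. Then
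$$\|a\|_2\le\|\mu\|^{1/2}\|a\|,\qquad\|Ja\|_\mu\le\|\mu\|^{1/2}\|a\|_2.$$
Suppose that $T$ is positive and symmetric, and that $Tx\le\beta x$ for an order unit $x$. Then $\|Ta\|_2\le\beta\|a\|_2$. Indeed, for $\|a\|_2=1$, repeated use of Cauchy–Schwarz gives
$$\|Ta\|_2^{2^n}\le\|T^{2^n}a\|_2\le C\beta^{2^n}.$$
This is the Krein–Lax argument [23]. The uniqueness and monotonicity of self-polar forms that we deduce from it are due to [11], [12].

**(A3)** Let $V$ be self-polar, $\mu$ faithful and $x\in A$ an order unit. The vector $\nu=J_\mu x$ lies between two positive multiples of $\mu$, so $V_\nu=V$ and $I_\nu=I_\mu$. Hence
$$T_x=J_\mu^{-1}J_\nu$$
is an order automorphism of $A$ with $T_xu=x$. Since $\langle T_xa,b\rangle_\mu=\langle a,b\rangle_\nu$, it is symmetric and positive definite. It and its inverse are normal by (A1).

**(A4)** Let $E$ be a complete order unit space, or a Hilbert space with a closed cone. By [24], a bounded operator $X$ is an order derivation iff $\theta(X\xi)=0$ whenever $\xi\in E^+$ and $\theta\in(E^*)^+$ satisfy $\theta(\xi)=0$. So the order derivations form a closed linear space. It is a Lie algebra, as one sees by differentiating $e^{tX}Ye^{-tX}$.

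If the cone is proper with dense span, an order derivation with $X^2=0$ vanishes. This is because $\xi+tX\xi\ge0$ for all $\xi\geq0$ and all $t$.

### B. Proofs

**Proof of Proposition 2.** (1) The prior is a morphism $(\mathbb R,1)\to(V,\mu)$. Its inverse is a Markov operator $V_\mu\to\mathbb R$, so the norm is additive on $V_\mu^+$. Any two positive vectors lie in some $V_\mu^+$, so $V$ is a base-norm space.

Fix a state $\mu$, and let $\mathcal E$ be the set of effects $a$ on $V_\mu$ with $0<\mu(a)<1$. Each gives a morphism $t_a=(a,a')$ to $\mathbb R^2$. Put
$$Ja=\mu(a)\,t_a^\dagger\delta_1.$$
A morphism from $(\mathbb R^2,\pi)$, with $\pi$ of full support, is a decomposition $\mu=\pi_1\varphi_1+\pi_2\varphi_2$ into states. By (B2), $J$ is therefore a bijection from $\mathcal E$ onto $[0,\mu]\setminus\{0,\mu\}$.

Suppose $a,b,a+b\in\mathcal E$. The tests $t_a,t_b,t_{a+b}$ factor through $m=(a,b,u-a-b)$ by maps that merge outcomes. By (B1) and (B3),
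$$Ja=\mu(a)m^\dagger\delta_1,\qquad Jb=\mu(b)m^\dagger\delta_2,\qquad J(a+b)=Ja+Jb.$$
Swapping the two outcomes gives $Ja'=\mu-Ja$.

Since $J$ is additive with positive values, it is homogeneous. It extends by scaling to the cone $\{a\ge0:\mu(a)>0\}$, and then linearly to $A_\mu$, with $Ju=\mu$. For $a\ge0$ we have $J(a+\varepsilon u)\ge0$ for all $\varepsilon>0$, so $Ja\ge0$. Thus $J[0,u]=[0,\mu]$. It is injective because $\mathcal E$ is a neighbourhood of $u/2$. We put $J_{\lambda\mu}=\lambda J$ for $\lambda>0$.

By (B1) and (B2), $(t_bt_a^\dagger)^\dagger=t_at_b^\dagger$. Bayes' rule for this morphism reads $(Ja)(b)=(Jb)(a)$. Equation (1) follows from $t_bT=t_{T^*b}$, and it determines $T^\dagger$ by (A1).

Law (B4) says that $\langle a,a\rangle-\mu(a)^2\ge0$ on $\mathcal E$. This quadratic form is unchanged by adding multiples of $u$, so it is nonnegative everywhere. As $J$ is injective, it is definite.

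(2) Let $J,J'$ both be definite. Then $T=J^{-1}J'$ is a unital order automorphism, symmetric and positive definite for the form of $J$. By (A2), both $T$ and $T^{-1}$ are contractions for $\|\cdot\|_2$. Hence $T=1$.

(3) Given $T$, the operator $R=J_\nu^{-1}TJ_\mu$ is positive and unital. Symmetry gives $(J_\nu b)(Ra)=(J_\mu T^*b)(a)$. As $I_\nu$ is dense, $R$ is normal. So $T^\dagger=R_*$ is a morphism satisfying (1).

Law (B1) follows from (1), and (B2) from $T^{\dagger\dagger}J_\mu=J_\nu R=TJ_\mu$. On finite sets, part (2) forces $J_\pi a=(\pi_ia_i)_i$, which gives (B3). Law (B4) is the Cauchy–Schwarz inequality for $a$ and $u$. ∎

**Proof of Proposition 4.** Let $0\neq\psi\ll\mu$. We first extend effects from $V_\psi$ to $V_\mu$. For $0<\varepsilon\le1$ we have $V_{\psi+\varepsilon\mu}=V_\mu$. Write $J_\varepsilon=J_{\psi+\varepsilon\mu}$, with form $s_\varepsilon$.

For $\varepsilon<\eta$, apply (A2) to $J_\eta^{-1}J_\varepsilon$. It shows that $s_\eta-s_\varepsilon$ is positive semidefinite. Cauchy–Schwarz then gives
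$$\|J_\eta a-J_\varepsilon a\|_\mu^2\le\|\psi+\mu\|\,\big(s_\eta(a,a)-s_\varepsilon(a,a)\big).$$
So $J_0a=\lim_{\varepsilon\to0}J_\varepsilon a$ exists in norm. The map $J_0$ is symmetric and sends effects into $[0,\psi]$.

It sends them onto $[0,\psi]$. Given $\theta$ in this interval, write $\theta=J_\varepsilon a_\varepsilon$ and let $a$ be a weak\* cluster point of the effects $a_\varepsilon$. From $\theta(b)=(J_\varepsilon b)(a_\varepsilon)$ we get $\theta(b)=(J_0b)(a)=(J_0a)(b)$.

Let $f$ be an effect on $V_\psi$, and put $\theta(b)=(J_0b)(f)$ for $b\in A_\mu$. The set $[-\psi,\psi]=J_\psi[-u,u]$ is weakly compact in $V_\psi$. The weak topologies of $V_\psi$ and $V_\mu$ therefore agree on it. Since $J_0$ is symmetric, $\theta$ is weak\* continuous on the unit ball. By the Banach–Dieudonné theorem, $\theta\in V_\mu$.

Now $0\le\theta\le\psi$, so $\theta=J_0a$ for an effect $a$. This says that $(J_0b)(f)=(J_0b)(a)$ for all $b$. Thus $a=f$ on $I_\psi$, and so on $V_\psi$.

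It follows that $\|\sigma\|_\psi=\|\sigma\|_\mu$ for $\sigma\in V_\psi$. If $-\varphi\le\sigma\le\varphi$ in $V$, take $\mu=\psi+\varphi$ to get $\|\sigma\|_\psi\le\|\varphi\|$. So the inclusion in $V$ is isometric. To extend $f$ to $V$, apply Hahn–Banach to $2f-u$. ∎

**Proof of Proposition 5.** For effects $a,p$ and any prior, $a-p=p'-a'$ gives
$$\|a-p\|_2^2=\langle a-p,p'-a'\rangle\le\langle a,p'\rangle+\langle a',p\rangle.\tag{2}$$
Taking $a=J_\psi^{-1}\varphi$ proves the second assertion.

For the first, let $\sigma\neq0$ and choose an effect $p$ with $\sigma(p-p')=\|\sigma\|$. Every decomposition $\sigma=\varphi-\chi$ into positive vectors satisfies
$$\|\varphi\|+\|\chi\|-\|\sigma\|=2\varphi(p')+2\chi(p).$$
Take two decompositions with $\varphi_i(p')+\chi_i(p)\le\varepsilon$. Put $\nu=\varphi_1+\chi_2=\varphi_2+\chi_1$ and $a_i=J_\nu^{-1}\varphi_i$. By (2), $\|a_i-p\|_2^2\le2\varepsilon$. By (A2),
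$$\|\varphi_1-\varphi_2\|\le2\sqrt{2\varepsilon\|\nu\|}.$$
So a sequence of decompositions with $\|\varphi\|+\|\chi\|\to\|\sigma\|$ is Cauchy, and $p$ separates its limit. Any orthogonal decomposition has $\|\varphi\|+\|\chi\|=\|\sigma\|$, so the same estimate gives uniqueness. ∎

**Proof of Proposition 6.** The convex function $t\mapsto\|\sigma+t\mu\|$ is differentiable outside a countable set. Let $t$ be a point of differentiability. Put $\tau=\sigma+t\mu$, which is nonzero, and $\psi=|\tau|$. All $h\in[-u,u]$ with $\tau(h)=\|\tau\|$ have the same value $\mu(h)$, namely the derivative.

Let $c$ be an effect with $\psi(c)=0$, and let $p$ separate $\tau^+$ from $\tau^-$. Put $w=u-c/2$ and $K=(T_w)_*$, using (A3) at $\mu$. The order automorphism $K$ maps $V_\psi$ onto $V_{K\psi}$. It preserves the norm on $V_\psi^+$, since $w=u$ there.

Hence $K\theta\mapsto\theta(p)$ is an effect on $V_{K\psi}$. Extend it to an effect $q$ on $V$ by Proposition 4. Then $p_0=T_wq$ lies in $[0,w]$ and agrees with $p$ on $V_\psi$.

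Both $2p_0-u$ and $2p_0-u+c$ lie in $[-u,u]$ and take the value $\|\tau\|$ at $\tau$. Therefore $\mu(c)=0$, and $c=0$. ∎

**Proof of Theorem 7.** Put $\psi=\varphi+\chi$ and $J=J_\psi$. Let $H$ be the completion of $A$ for $\langle\cdot,\cdot\rangle_\psi$, ordered by the closure $H^+$ of $A^+$. Inner products of elements of $H^+$ are nonnegative, so this cone is proper.

The interval $[0,u]$ is the same in $H$ as in $A$. Indeed, by (A2), $J$ extends to a positive map $H\to V$ with $(J\xi)(b)=\langle\xi,b\rangle$. This extension is injective, and it sends the interval of $H$ into $[0,\psi]$, which is the image of the interval of $A$.

Let $\mathfrak g$ be the Lie algebra of order derivations of $H$. We note that
$$Z\in\mathfrak g\text{ nilpotent and }Zu=0\ \Longrightarrow\ Z=0.\tag{3}$$
For an effect $a$, the polynomial $e^{tZ}a$ stays in the bounded set $[0,u]$, so it is constant.

*Step 1: if $x$ is an order unit and $-x\le a\le x$, there is a self-adjoint contraction $X\in\mathfrak g$ with $Xx=a$.*

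For $0<r<1$ put $z=T_x(x+ra)$ and $S_r=T_x^{-1}T_zT_x^{-1}$. This is a symmetric, positive definite order automorphism with $S_rx=x+ra$. Applying (A2) to it and to its inverse gives $1-r\le S_r\le1+r$ as self-adjoint operators on $H$.

So $X_r=(S_r-1)/r$ is a self-adjoint contraction with $X_rx=a$, and $S_r^{-1}=1-rX_r+O(r^2)$. Let $X$ be a weak operator cluster point of $X_r$ as $r\to0$. For $\xi,\theta$ as in (A4), positivity of $S_r^{\pm1}$ gives $0\le\theta(X_r\xi)\le O(r)$. Hence $X\in\mathfrak g$.

*Step 2: the operator $\delta$.*

By Step 1 there is a self-adjoint contraction $\delta\in\mathfrak g$ with $\delta u=p-p'$. Proposition 5 gives $\langle p,p'\rangle=0$, so $\langle\delta p',p\rangle=0$ by (A4). Thus $\langle\delta p,p\rangle=\|p\|_2^2$. This forces $\delta p=p$, and then $\delta p'=-p'$.

We use spectral subspaces as in [25]. For real $f\in C_c^\infty(\mathbb R)$ write $f(s)=\int\hat f(t)e^{its}dt$. For self-adjoint $X\in\mathfrak g$, define on the complexification
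$$X_f=\int\hat f(t)\,e^{it\delta}Xe^{-it\delta}\,dt.$$
The closed space $\mathfrak g+i\mathfrak g$ is invariant under $[\delta,\cdot]$, and $X_f$ is a real operator. So $X_f\in\mathfrak g$. With $\check f(s)=f(-s)$ we have
$$(X_f)^*=X_{\check f},\qquad X_fp=f(\delta-1)Xp,\qquad X_fp'=f(\delta+1)Xp'.$$

If $f$ is supported in $[\alpha,\beta]$, then $X_f$ maps the spectral subspace of $\delta$ for $[c,d]$ into that for $[c+\alpha,d+\beta]$. The spectrum of $\delta$ lies in $[-1,1]$. So $X_f$ is nilpotent when $f$ is supported on one side of $0$.

When $f$ is supported in $(-\infty,-1)$ or in $(1,\infty)$, we get $X_f^2=0$, so $X_f=0$ by (A4). Consequently $Xp$ has spectral support in $[0,1]$, and $Xp'$ has spectral support in $[-1,0]$.

*Step 3: $\delta^3=\delta$.*

Let $a\in A$. By Step 1 and scaling, choose self-adjoint $X,Y\in\mathfrak g$ with
$$X(p+p')=a=Y(2p+p').$$
Let $f$ be supported in $(-1,0)$. Then $f(\delta+1)=\check f(\delta-1)=0$. By Step 2, $f(\delta-1)$ kills $Xp'$ and $Yp'$, while $\check f(\delta+1)$ kills $Xp$ and $Yp$. Therefore
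$$X_fu=f(\delta-1)a=2Y_fu,\qquad X_{\check f}u=\check f(\delta+1)a=Y_{\check f}u.$$
Apply (3) to $(X-2Y)_f$ and to $(X-Y)_{\check f}$. We get $X_f=2Y_f$ and $X_{\check f}=Y_{\check f}$. The adjoint of the second equation is $X_f=Y_f$. So all four operators vanish, and
$$f(\delta-1)a=\check f(\delta+1)a=0.$$
Since $A$ is dense in $H$, the spectrum of $\delta$ lies in $\{-1,0,1\}$.

*Step 4: the grading.*

The eigenprojections $P=\lim_{t\to\infty}e^{-t}e^{t\delta}$ and $P'=\lim_{t\to\infty}e^{-t}e^{-t\delta}$ preserve $H^+$. They send $u$ to $p$ and $p'$ respectively. Thus they preserve $[0,u]$, as does $e^{-|t|}e^{t\delta}$. All these maps therefore restrict to positive operators on $A$. They are normal by (A1). ∎

**Two estimates for gradings.** Let $\delta$ be any grading. For $r>0$ the operator $rP+Q+r^{-1}P'=e^{(\log r)\delta}$ is positive, and $Qu=0$. Applying it to $a+\|a\|u$ gives $Qa\ge-2\|a\|(rp+r^{-1}p')$. Hence
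$$Pa\ge0\iff\text{for every }\eta>0\text{ there is }N\text{ with }a\ge-\eta p-Np'.\tag{4}$$

For $\varphi\in V^+$ put $\theta=rP_*\varphi+r^{-1}P'_*\varphi$. The vectors $\theta$ and $\theta+Q_*\varphi$ are positive and have equal norm, so $\|Q_*\varphi\|\le2\|\theta\|$. Optimizing over $r$ and adding $\|P'_*\varphi\|=\varphi(p')$ gives
$$\|\varphi-P_*\varphi\|\le5\sqrt{\|\varphi\|\,\varphi(p')}.\tag{5}$$
In particular, if $p$ separates $\varphi$ from $\chi$, then $P_*\varphi=\varphi$ and $P_*\chi=0$.

**Proof of Proposition 8.** Let $\mu$ be a faithful state. By Proposition 6, choose $0<t_n\uparrow\infty$ with $|\mu-t_n\omega|$ faithful. Put $\chi_n=(\mu-t_n\omega)^+$. Theorem 7 gives gradings with
$$P_{n*}(\mu-t_n\omega)=\chi_n,\qquad\chi_n(p_n')=0.$$

For $m\le n$ we have $\chi_m\ge\mu-t_m\omega\ge\mu-t_n\omega$, so $P_{n*}\chi_m\ge\chi_n$. Hence
$$\|\chi_n\|\le\chi_m(p_n)\le\|\chi_m\|.$$
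Put $\Delta=\|\chi_m\|-\|\chi_n\|$. Then $\chi_m(p_n')\le\Delta$ and $\|P_{n*}\chi_m-\chi_n\|\le\Delta$. By (5),
$$\|\chi_m-\chi_n\|\le\Delta+5\sqrt{\|\chi_1\|\Delta}.$$
The norms $\|\chi_n\|$ decrease, so $\chi_n$ converges to some $\chi\in V^+$.

Since $t_n\omega(p_n)\le\mu(p_n)\le1$, any weak\* cluster point of the $p_n$ separates $\chi$ from $\omega$. If $c\geq0$ and $\omega(c)=0$, then $\chi_n(c)\ge\mu(c)$ for all $n$. So $\omega+\chi$ is faithful. ∎

**Proof of Theorem 9.**

*Step 1: $\delta\gamma u=\gamma\delta u$ for all gradings $\delta,\gamma$.* This follows the argument of [15], [16].

For $b\ge0$, the positive function $t\mapsto Pe^{t\gamma}P'b$ vanishes at $0$. So $P\gamma P'=0$, and likewise $P'\gamma P=0$. Put $z=[\delta,\gamma]u$. Then
$$Pz=2P\gamma p'=0,\qquad P'z=-2P'\gamma p=0.$$
Hence $\delta z=0$, and by symmetry $\gamma z=0$. Thus $u+tz=e^{t[\delta,\gamma]}u\ge0$ for all $t$, and $z=0$.

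Let $\mathfrak p$ be the space of order derivations $X$ with $X\gamma u=\gamma Xu$ for all gradings $\gamma$. By Step 1 it contains every grading, including the identity.

*Step 2: $X\mapsto Xu$ is injective on $\mathfrak p$.*

If $Xu=0$, then $X$ vanishes on $S$. So the isometric order automorphism $g=e^{tX}$ fixes $p$ and $p'$ for every grading. By (4), it preserves each set $\{a:Pa\ge0\}$.

Suppose that $d=gb-b\ne0$. Replacing $b$ by $-b$ if necessary, (b) gives a grading with $p\ne0$ and $P(d-\varepsilon u)\ge0$. Then $Pg^kd\ge\varepsilon p$ for all $k\geq0$. Summing gives $P(g^nb-b)\ge n\varepsilon p$, whose left side is bounded. This contradiction shows that $g=1$ for all $t$, so $X=0$.

*Step 3: $X\mapsto Xu$ is surjective.*

An operator $X$ with $\|X\|\le1$ is an order derivation iff
$$(1+tX)a\ge-t^2u\quad\text{for all effects }a\text{ and all }|t|\le1.\tag{6}$$
Necessity follows from the exponential series, and sufficiency from (A4).

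By (6) and normality of gradings, the unit ball of $\mathfrak p$ is compact for pointwise weak\* convergence. Its image is a weak\* compact convex subset of $[-u,u]$ containing $S$. By (a) and Hahn–Banach, the convex hull of $S$ is weak\* dense in $[-u,u]$. So the image is all of $[-u,u]$.

Let $L_a$ be the unique element of $\mathfrak p$ with $L_au=a$, and put $a\circ b=L_ab$. This product is bilinear, $\|L_a\|\le\|a\|$, and $L_{\delta u}=\delta$. A continuous bijection of compact Hausdorff spaces is a homeomorphism. Hence $R_b:a\mapsto L_ab$ is weak\* continuous on the unit ball, and so normal.

*Step 4: the product is commutative.*

Let $\|b\|\le1$. The maps $R_b$ and $L_b$ agree on $S$, because $R_b\gamma u=\gamma b=L_b\gamma u$. So (6) holds for $R_b$ on the convex hull of $(u+S)/2$. By normality it holds on all effects. Thus $R_b\in\mathfrak p$ and $R_bu=b$, whence $R_b=L_b$. In particular every $L_b$ is normal.

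*Step 5: the Jordan identity.*

Let $\mathfrak k$ be the space of normal order derivations $D$ with $Du=0$. By Step 4 it contains all $[L_a,L_b]$. For $D\in\mathfrak k$, conjugation by $g=e^{tD}$ permutes the gradings. So $gS=S$, $g\mathfrak pg^{-1}=\mathfrak p$ and $gL_ag^{-1}=L_{ga}$. Differentiating gives $[D,L_a]=L_{Da}$, so $D$ is a derivation of the product.

Fix $a,b$ and put
$$D_c=[L_a,L_{b\circ c}]+[L_b,L_{c\circ a}]+[L_c,L_{a\circ b}]\in\mathfrak k.$$
With $D=[L_d,L_c]$, direct expansion gives an identity familiar from the algebras of [26]:
$$D_cd-D_dc=(Da)\circ b+a\circ Db-D(a\circ b)=0.$$

Let $h=\delta u\in S$. Since $h\circ h=u$, every $D\in\mathfrak k$ satisfies $\delta Dh=0$. So $\delta D_hd=\delta D_dh=0$ for all $d$, that is, $\delta D_h=0$. The order derivation $L_{D_hh}=[D_h,\delta]=D_h\delta$ then has square zero. By (A4),
$$D_h\delta=0,\qquad D_hh=0.$$

For $y\in A$ take $D=[L_y,\delta]$, so that $Dh=y-\delta^2y$. The curve $h_t=e^{tD}h$ lies in $S$. Differentiating $D_{h_t}h_t=0$ at $t=0$ gives $2D_h(y-\delta^2y)=0$. Hence $D_yh=D_hy=0$.

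The normal operator $D_y$ thus vanishes on $S$, so $D_y=0$. Taking $a=b=y$ gives $[L_a,L_{a^2}]=0$.

*Step 6: squares.*

Let $-u\le a\le u$, and let $B$ be the closed subalgebra generated by $a$ and $u$. Jordan algebras are power-associative, so $B$ is a commutative Banach algebra. If $x\in B$ and $\|x\|<1$, then $u+x=\exp y$ with $y\in B$. Multiplication by $u+x$ on $B$ is the restriction of $e^{L_y}$, so it is positive.

Let $\theta$ be an extreme positive unital functional on $B$. Then $2\theta$ is the sum of the positive functionals $\theta((u\pm x)\circ\cdot)$, so both are proportional to $\theta$. Hence $\theta$ is multiplicative, and $\theta(a^2)=\theta(a)^2\in[0,1]$. By Krein–Milman, $0\le a^2\le u$. So $A$ is a JB-algebra, and it is a dual space. ∎

**Proof of Theorem 3.** Proposition 2 gives the equivalence of 1 and 2, and the last assertion. Suppose 3 holds, and let $q$ be the support projection of $\mu$. Then $V_\mu$ is the predual of $U_qA$, on which $\mu$ is faithful. So Theorem 1 gives 2.

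Assume 2, and suppose first that $V$ has a faithful state $\mu$. We check the hypotheses of Theorem 9. By Proposition 6 and Theorem 7, there are arbitrarily small $t$ for which $\sigma+t\mu$ attains its norm on $S$. This gives (a).

For (b), let $\lambda>0$ be the supremum of $b$ over the states. By the Bishop–Phelps theorem, some $b_1$ with $\|b-b_1\|\le\lambda/3$ attains its supremum $\lambda_1\ge2\lambda/3$ at a state $\omega$. Then $c=\lambda_1u-b_1$ is positive and $\omega(c)=0$.

Take $\chi$ from Proposition 8, and apply Theorem 7 to an effect $p$ separating $\omega$ from $\chi$. We have $(\omega+\chi)(Pc)=\omega(c)=0$, so $Pc=0$. Hence $Pb_1=\lambda_1p$ and $Pb\ge(\lambda/3)p$. Also $p\ne0$, since $\omega(p)=1$. So $A$ is a JBW-algebra.

For general $V$, Proposition 4 now shows that each $A_\mu$ is a JBW-algebra. Let $\mu\ll\nu$, and let $q\in A_\nu$ be the support of $\mu$. Then $V_\mu$ is the predual of $U_qA_\nu$. By (J1), this identifies $A_\mu$ with that corner as an algebra. These identifications are compatible. Let $B$ be the JB-algebra obtained by completing the directed union of the $A_\mu$.

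The pairings between $V_\mu$ and $A_\mu$ embed $V$ in $B^*$, preserving and reflecting norm and order. If $\sigma\in V_\mu$ and $b\in A_\mu$, then the functional $\sigma(b\circ\cdot)$ on $B$ belongs to $V_\mu$. This is because $U_q(b\circ x)=b\circ U_qx$ for $x\in A_\nu$.

So the annihilator $V^\perp\subseteq B^{**}$ is invariant under multiplication by $B$. By separate weak\* continuity of the product, it is a weak\* closed ideal. By (J1), $V$ is the predual of the complementary summand. ∎

**Proof of Theorem 10.** Let $Z$ be the composite. By Theorem 3, the duals $A=V^*$, $W^*$ and $B=Z^*$ are JBW-algebras.

*Step 1: the factors are commuting subalgebras.*

For a state $\psi$ of $W$, let $E_\psi:B\to A$ be the adjoint of $\varphi\mapsto\varphi\otimes\psi$. These maps are positive and unital, and by density they separate the points of $B$. Using (J3) twice,
$$a^2=E_\psi(a^2\otimes u)\ge E_\psi\big((a\otimes u)^2\big)\ge a^2.$$
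So $a\mapsto a\otimes u$ is a homomorphism, and
$$E_\psi\big((a\otimes u)\circ x\big)=a\circ E_\psi x.\tag{7}$$
The same holds for the second factor.

For an effect $a$ and a projection $q\in W^*$, we have $a\otimes u=a\otimes q+a\otimes q'$. The two terms are positive and lie below $u\otimes q$ and $u\otimes q'$. By (J2), $a\otimes u$ commutes with $u\otimes q$, and their product is $a\otimes q$.

Projections span a dense subspace, so $(a\otimes u)\circ(u\otimes b)=a\otimes b$ for all $a,b$. Together with the symmetric argument, this gives $U_{s\otimes u}(a\otimes b)=U_sa\otimes b$ for every symmetry $s\in A$, and similarly in the second factor.

For projections $e\in A$ and $q\in W^*$, the predual of $U_{e\otimes q}B$ is a composite of the preduals of the two corners. Only density needs checking. If $x\in U_{e\otimes q}B$, then (7) and its counterpart give
$$(\varphi\otimes\psi)(x)=(\varphi U_e\otimes\psi U_q)(x).$$
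So products from the corners separate such $x$.

By (J4), $W^*$ has a nonzero even corner. Passing to it, we may assume that $W^*$ has symmetries $s_1,t_1$ with $s_1\circ t_1=0$.

*Step 2: if $A$ is even and nonzero, it has a nonzero complex summand.*

Let $s,t\in A$ be symmetries with $s\circ t=0$. By Step 1 and (J2), $s\otimes s_1$ and $t\otimes t_1$ are symmetries. They commute, since $U_{s\otimes s_1}$ changes the sign of both factors of $t\otimes t_1$. Their product $x$ is therefore a symmetry, and $U_x=U_{s\otimes s_1}U_{t\otimes t_1}$.

Choose $\psi$ with $r=E_\psi x\ne0$. Both $U_{s\otimes u}$ and $U_{t\otimes u}$ send $x$ to $-x$. By (7), $U_sr=U_tr=-r$.

Let $F$ be the fixed algebra of $U_sU_t$, and let $A_0$ be the common fixed algebra of $U_s$ and $U_t$. If $y\in F$ is a symmetry, then $U_x$ fixes $y\otimes u$. Hence $U_{y\otimes u}$ fixes $x$, and $U_yr=r$ by (7). So $r$ is central in $F$. The same holds for $v=\operatorname{sign}r$, and $U_sv=U_tv=-v$.

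If $U_sa=a$ and $U_ta=-a$, then $a=s\circ(s\circ a)$ with $s\circ a\in A_0$. The same applies with $s,t$ exchanged, so
$$A=F+s\circ A_0+t\circ A_0.$$
The nonzero projection $v^2$ commutes with $F$, $s$ and $t$. It is therefore central in $A$, and we replace $A$ by the summand it defines. Now $s,t,v$ are pairwise anticommuting symmetries. The automorphism $U_sU_tU_v$ fixes $F$, $s$ and $t$, so it is the identity.

We finish as in [19]. Represent $A$ by operators, using (J4). The unitary $j=stv$ commutes with $A$ and satisfies $j^2=-1$. Since $v$ is central in $F$, we have $F=A_0+A_0v$. Thus
$$A=A_0+A_0s+A_0t+A_0v.$$
For $a,c\in A_0$ we compute
$$v\circ\big((as)\circ(ct)\big)=\tfrac12\,j\,(ac-ca).$$
So $j(ac-ca)\in A_0$, and $A_0+jA_0$ is closed under the operator product. The same then holds for $A+jA$. With $j$ as imaginary unit, $A+jA$ is a C\*-algebra with self-adjoint part $A$. As $A$ is a JBW-algebra, it is a von Neumann algebra.

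*Step 3: the general case.*

Summands of even algebras are even. By Steps 1 and 2, a maximal orthogonal family of complex summands exhausts any even corner of $A$. So every even corner is complex.

A summand $C(X,H_n(\mathbb F))$ in (J4) has the even corner $C(X,H_2(\mathbb F))$. Its quotient $H_2(\mathbb F)$ must then be the self-adjoint part of a C\*-algebra, which forces $\mathbb F=\mathbb C$. The associative summand is complex too. Hence $A$ is complex.

For the last assertion take $W=V$. If $V$ is an AL space, it is the predual of a commutative von Neumann algebra. Otherwise the first assertion applies. Conversely, for a von Neumann algebra $M$, the predual of $M\bar\otimes M$ is a composite of $M_*$ with itself. It is Bayesian by Theorem 3. ∎

**Proof of Theorem 11.** (1) Suppose that neither space is an AL space. Choose anticommuting symmetries $s,t$ and $s_1,t_1$ in nonzero even corners of the two duals. As in the previous proof, $s\otimes s_1$ and $t\otimes t_1$ are commuting symmetries of a nonzero corner of $B$. So one of $s\otimes s_1\pm t\otimes t_1$ has norm $2$.

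On the other hand, $\|\alpha s+\beta t\|^2=\alpha^2+\beta^2$. Hence $\varphi(s)^2+\varphi(t)^2\le1$ for every state $\varphi$, and likewise for $s_1,t_1$. By Cauchy–Schwarz, both elements are bounded by $1$ on product states. They are then bounded by $1$ on all states of $V\otimes_{|\pi|}W$, a contradiction.

Taking $W=V$ shows that a class of Bayesian spaces closed under $\otimes_{|\pi|}$ consists of AL spaces. The AL spaces are Bayesian, and they are closed under this product [27].

(2) If $\dim V=1$, then $[V,W]\cong W$. Otherwise $V^*$ has a projection $p\ne0,u$. For a state $\omega$ of $W$, the positive operators $\varphi\mapsto\varphi(p)\omega$ and $\varphi\mapsto\varphi(p')\omega$ have norm one, and so does their sum. Hence $[V,W]$ is not a base-norm space. ∎

**Proof of Proposition 12.** Let $e$ be the invariant state, and let $\Omega$ be the set of order units of $A$. Let $G$ be the group of normal order automorphisms $g$ of $A$ with $g_*I_e=I_e$. Let $\mathcal J$ be the set of order isomorphisms $J:A\to I_e$ whose form is symmetric.

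By Proposition 2, $\mathcal J$ contains a map $J_\psi$ with $J_\psi u=\psi$ for each $\psi\in J_e\Omega$. For $J,J'\in\mathcal J$, symmetry and (A1) show that $J^{-1}J'\in G$, with preadjoint $J'J^{-1}$ on $I_e$. In particular $G$ is transitive on $\Omega$.

Define $d(gu)=g_*^{-1}e$ for $g\in G$. This is well defined because $e$ is invariant, and it is homogeneous of degree $-1$. We claim that
$$d\big(J^{-1}d(x)\big)=Jx\qquad(J\in\mathcal J,\ x\in\Omega).\tag{8}$$
Write $x=gu$ and $J'=g_*Jg\in\mathcal J$. Then $J^{-1}d(x)=gJ'^{-1}J_eu$. Its image under $d$ is $g_*^{-1}J'J_e^{-1}e=Jx$, as claimed. In particular $J_e^{-1}d$ is an involution of $\Omega$.

Given $x=gu$ and $y\in\Omega$, put $\psi=g_*d(y)$ and $J=g_*^{-1}J_\psi g^{-1}$. Then $Jx=d(y)$, and (8) gives $Jy=d(x)$. Hence $x\le y$ iff $d(y)\le d(x)$.

So $J_e^{-1}d$ is an order anti-isomorphism of $\Omega$ that is homogeneous of degree $-1$. By [17, Theorem 1.1], a complete order unit space with such a map is a JB-algebra for its given order and unit. Since $A=V^*$, it is a JBW-algebra. ∎
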